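\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\noindent{\bf Proof:} }{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MW}{\textsc{Max-Weight}}

\begin{document}

\title{Queue Bounds for the Max-Weight Protocol in Wireless Networks with Stochastic Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \MW{} routing and scheduling in multi-hop wireless networks with arbitrary, time-varying interference. Lim, Jung and Andrews proved that the queues stay bounded if nonzero edge rates lie in an interval $[R_{\min},R_{\max}]$ and the adversary leaves an $\ep$ fraction of the capacity unused in every time window. We keep the assumption on the rates and assume bounded bursts, but we require the slack only \emph{in conditional expectation}.

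Let $N$ be the number of queues and $\kappa=R_{\max}/R_{\min}$. Up to factors depending on the network size and the burst bound, the largest queue in the first $T$ windows is $O((\kappa/\ep)^{N-1}\ep^{-1}\log T)$ with high probability. If the slack is present on every sample path, as in the earlier theorem, it is $O((\kappa/\ep)^{N-1})$ at all times. Both orders are attained when $\kappa\ge2$ and $\ep\le1/12$. Under a regularity condition on link availability, we prove that the queues have exponential tails uniformly in time. The condition holds, for example, when links are bidirectional and their availability is independent of the past. It requires no stationarity and allows outages of any length. Finally, in the first two bounds the exponent $N-1$ can be replaced by $s+1$, at the cost of a factor equal to the window length, if the queues cut off from their destinations form at most $s$ strongly connected components in each window. This answers a question of Lim, Jung and Andrews.
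\end{abstract}

\section{Introduction}

There are two kinds of stability theorem for the \MW{} protocol. The first goes back to Tassiulas and Ephremides \cite{TE}. It allows random traffic and channels, so the network may be overloaded for a while, but the randomness must be stationary. The second allows traffic and channels to change arbitrarily, but forbids overload in every window of a fixed length. Theorems of the second kind were proved for static networks \cite{AKOR}, for dynamic networks with one commodity \cite{AKK} and with many \cite{AJS}, and then by Lim, Jung and Andrews \cite{LJA} for variable rates and arbitrary interference. The last result assumes that nonzero rates are bounded away from zero. Andrews and Zhang \cite{AZ1} showed that this assumption cannot simply be dropped. Neither kind of theorem covers an input that is both random and arbitrarily non-stationary.

Several papers deal with parts of this problem. Neely \cite{Neely} treats arbitrary sample paths, and obtains bounded queues from flow control or from a uniform additive slack. Q.~Liang and Modiano \cite{LM} bound finite-horizon queue length regret. Kalimulina \cite{Kal} allows slowly mixing environments, which are stationary and have a uniform mean surplus. The closest result is that of H.~Liang, Tang and Xu \cite{LTX}. They prove a sharp logarithmic bound on the peak backlog when the conditional mean of the arrivals stays in a contraction of the capacity region. Their network is single-hop and its capacity region is fixed. Their bound has a term inversely proportional to the service capacity in the worst direction, and that capacity is zero whenever some queue is disconnected.

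In this paper we extend the main theorem of \cite{LJA} to adversaries whose load constraint holds only in conditional expectation, with bounded bursts and the same assumption on the rates. For every such adversary the queues grow at most logarithmically. If link availability is regular in the sense of Definition~\ref{def:reg}, the queues have exponential tails uniformly in time.

We also sharpen the theorem of \cite{LJA} in its own model. The bound there is defined by a nested recursion with no closed form, and the accompanying example has a queue of order $2^N$, where $N$ is the number of queues. We give an explicit bound and determine its exact exponent in the slack and the rate ratio. The authors of \cite{LJA} close by asking for simple conditions on the rate sets that rule out exponential queues. Section~\ref{s:size} gives such a condition in terms of connectivity alone.

\subsection{Discussion}

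\MW{} moves data in the direction that lowers the sum of squared queue sizes fastest. If a tall queue is disconnected, this potential is large but has no negative drift. We replace it by a maximum of many simpler potentials. Each of them sees only the total backlog in a few nested sets of queues, and ignores what happens inside the resulting groups.

The shape of this function comes from work on the perceptron cycling theorem \cite{BL}. Amaldi and Hauser \cite{AH} use intersections of Euclidean cylinders, and Harks \cite{Harks} cuts the faces of a polytope to depths that depend on their dimension. Those results concern deterministic recursions with finitely many directions. To handle randomness we use exponential moments, as in Hajek \cite{Hajek}, and we smooth the potential with an exponential density, as in the perturbation method of Kalai and Vempala \cite{KV}. The observation that drift and fluctuations scale with the same directional capacity is central in \cite{LTX}. For the bound that is uniform in time, we treat the simple potentials as a vector Lyapunov function \cite{Bellman} in which every component runs on its own clock.

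\subsection{Why stochastic adversaries make sense}

Consider a vehicle whose route is arbitrary and whose channel also fades at random. The route determines the probability that a link is usable, and it may keep that probability small or zero for a long time. A stationary model does not describe this. The windowed adversarial model does not describe it either, because a run of bad fades will eventually overload a window of any fixed length. It is more natural to let the adversary choose the distributions and to constrain only the means. Borodin et al.\ \cite{BKRSW} introduced stochastic adversaries of this type for fixed routes in static wired networks.

\subsection{The Model}

The network is a loopless directed graph with $m\ge1$ edges. Each destination is a set of nodes. A node keeps one queue for each destination that does not contain it, and we number the queues $1,\dots,N$. Delivered data goes to a \emph{sink} with index $0$. Every $p\in\RR^N$ is extended by $p_0=0$. We write $\|\cdot\|$ for the Euclidean norm.

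A \emph{link} is a pair $\ell=(e,d)$ of an edge and a destination that does not contain the tail of $e$. It leads from the queue for $d$ at the tail of $e$ to the queue for $d$ at the head, or to the sink if the head belongs to $d$. If $\ell$ leads from $i$ to $i'$, put $\partial_\ell p=p_i-p_{i'}$. A \emph{flow} $x$ is a nonnegative vector indexed by the links. Its load on edge $e$ is $x[e]=\sum_d x_{(e,d)}$, and $\dv x\in\RR^N$ is its outflow minus its inflow. Thus $\ip{p}{\dv x}=\ip{x}{\partial p}$.

In slot $t$ the adversary presents a nonempty compact set $R(t)$ of edge rate vectors and injects data $a(t)\in\RR^N_+$. As in \cite{LJA}, we assume throughout that
\[
r_e\in\{0\}\cup[R_{\min},R_{\max}]\quad\text{for all } r\in R(t)\text{ and all } e,
\]
where $R_{\min}>0$. We put $\kappa=R_{\max}/R_{\min}$. A flow $x$ is \emph{feasible} at time $t$ if some $r\in R(t)$ has $x[e]\le r_e$ for all $e$. An edge $e$ and its links are \emph{available} at time $t$ if $r_e>0$ for some $r\in R(t)$. The protocol sends a feasible flow $x(t)$, and
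\[
q(t+1)=q(t)-\dv x(t)+a(t),
\]
starting from a fixed $q(0)\ge0$.

Time is divided into windows $W_j=\{j\om,\dots,(j+1)\om-1\}$. A link is available in a window if it is available in one of its slots. Let $(\cF_j)$ be a filtration such that everything that happens before $W_j$ is $\cF_j$-measurable. We write $\E_j$ and $\Prob_j$ for conditioning on $\cF_j$.

\begin{definition}\label{def:adv}
Let $0<\ep<1$ and $b\ge\om R_{\max}$. An adversary is a \emph{stochastic $(\om,\ep,b)$-adversary} if there are $\cF_{j+1}$-measurable flows $y_j$ and rate vectors $r(t)\in R(t)$, $t\in W_j$, such that the following hold for all $j$ and $e$.
\begin{itemize}
\item[(A1)] $y_j[e]\le b$, and $z_j=\sum_{t<j\om}a(t)-\sum_{i<j}\dv y_i$ satisfies $\|z_j\|_\infty\le b$.
\item[(A2)] $\E_j\,y_j[e]\le(1-\ep)\,\E_j\sum_{t\in W_j}r_e(t)$.
\end{itemize}
It is \emph{pathwise} if (A2) holds with both expectations removed.
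\end{definition}

Condition (A1) says that some reference flows carry the traffic, up to a bounded backlog. Condition (A2) says that they fit into the capacity on average. The protocol does not know these flows, and the adversary may react to the whole history. Every run of an adversary $A(\om,\ep)$ of \cite{LJA} is a pathwise $(\om,\ep/2,m\om R_{\max})$-adversary; see the Appendix.

For a nonempty set $A$ of queues, let $\mathrm{Out}_j(A)$ be the event that some link leaving $A$ is available in $W_j$. Links from $A$ to the sink count as leaving $A$. Let $\mathrm{Cut}_j(A)$ be the event that some link leaving or entering $A$ is available in $W_j$.

\begin{definition}\label{def:reg}
An adversary is \emph{$K$-regular}, where $K\ge1$, if there are non-random numbers $\gamma_j(A)\ge0$ such that for all $j$ and $A$,
\[
\Prob_j(\mathrm{Out}_j(A))\ge\gamma_j(A)\quad\text{and}\quad
\Prob_j(\mathrm{Cut}_j(A))\le K\gamma_j(A).
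\]
\end{definition}

This is a one-sided relative of the cut-balance conditions used for consensus dynamics \cite{HT,TN}. The numbers $\gamma_j(A)$ may vary arbitrarily with $j$ and may vanish. Only availability is restricted, so the traffic, the values of the rates and the interference may still be chosen adaptively.

For example, suppose that the set of edges available in $W_j$ is independent of $\cF_j$, with any distribution depending on $j$. If an edge is available exactly when its reverse is, or if every link leads to the sink, then $\mathrm{Cut}_j(A)=\mathrm{Out}_j(A)$ and the adversary is $1$-regular. The usual finite-state stationary model is also regular when every queue has a route to its destination; see the Appendix.

\begin{theorem}\label{thm:main}
Run \MW{} against a stochastic $(\om,\ep,b)$-adversary, and let
\[
\Gamma=\frac{24m\sqrt N\,\kappa}{\ep},\qquad \Lambda=6\sqrt N\,\Gamma^{N-1}.
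\]
\begin{itemize}
\item[(a)] If the adversary is pathwise, then $\|q(t)\|_\infty\le\|q(0)\|+15m\Lambda b$ for all $t$.
\item[(b)] For every integer $T\ge1$ and every $\sigma>0$, with probability at least $1-e^{-\sigma}$,
\[
\max_{t<T\om}\|q(t)\|_\infty\le\|q(0)\|+\frac{80m\Lambda b}{\ep}\,(N+\ln T+\sigma).
\]
\item[(c)] If the adversary is $K$-regular, then $\sup_t\E\|q(t)\|_\infty<\infty$. Moreover, for every $t$ and every $\sigma>0$, with probability at least $1-e^{-\sigma}$,
\[
\|q(t)\|_\infty\le\|q(0)\|+\frac{160mb}{\ep}\,(2\Lambda^2\ln J+\sigma),
\qquad J=\frac{64mN(2N+2)^NK\Lambda b}{\ep R_{\min}}.
\]
\end{itemize}
\end{theorem}

Part (a) implies Theorem 1 of \cite{LJA}. Part (c) needs no lower bound on the mean rates. In (c) the factor $\Lambda$ affects only the threshold and not the decay rate of the tail. By a union bound, the coefficient of $\ln T$ in the peak backlog is therefore $O(mb/\ep)$ for a regular adversary. Section~\ref{s:size} shows that without regularity this coefficient can be exponential in $N$.

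\subsection{The Protocol}

We use the rule of \cite{LJA} with exponent $\beta=1$. We make explicit that data never moves to a taller queue and that a queue cannot send more than it holds.

\medskip
\noindent\textbf{Algorithm} \MW{} (slot $t$, with $q=q(t)$)
\smallskip\hrule\smallskip
\begin{enumerate}
\item A choice of $r\in R(t)$ and of at most one link $\ell$ on each edge $e$ defines a flow $\bar x$, with $\bar x_\ell=\min\{r_e,(\partial_\ell q)^+/2\}$ on the chosen links and $0$ elsewhere. Make a choice that maximizes $\ip{\bar x}{\partial q}$. Ties are broken arbitrarily.
\item If $\bar x$ asks a queue for more than it holds, reduce the amounts leaving that queue, in any way, until they fit. Send the resulting flow $x=x(t)$, and then add the arrivals.
\end{enumerate}
\smallskip\hrule\medskip

Put $\tau=2mR_{\max}$ and $\alpha=1$. Our upper bounds use only the fact that $q\ge0$ and the following properties.
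\begin{itemize}
\item[(M1)] $\bar x$ is feasible, $0\le x\le\bar x$, and $\bar x_\ell=0$ if $\partial_\ell q<0$.
\item[(M2)] $x_\ell=\bar x_\ell$ if $\partial_\ell q\ge\tau$.
\item[(M3)] $\ip{\bar x}{\partial q}\ge\alpha\ip{y}{\partial q}$ for every feasible $y$ supported on links with $\partial_\ell q\ge\tau$.
\end{itemize}
Property (M1) is immediate. Property (M2) holds because the entries of a feasible flow sum to at most $mR_{\max}$. For (M3), take a rate vector under which $y$ is feasible and a link of largest differential on each edge. On every edge used by $y$, the minimum in step 1 then equals $r_e$. The same properties hold for the untruncated rule, which sets $\bar x_\ell=r_e$ when $\partial_\ell q>0$. We keep the symbol $\alpha$ in the proofs for use in Section~\ref{s:approx}.

\section{Stochastic analysis}\label{s:stoch}

We first set up the drift calculation and see where the usual argument stops. Put
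\[
w_j=q(j\om)-z_j,\qquad x_j=\sum_{t\in W_j}x(t),\qquad
u_j=w_{j+1}-w_j=\dv y_j-\dv x_j ,
\]
so that $w_0=q(0)$. Let $\Delta=5mb$. The entries of $x_j$ sum to at most $mb$, and so do those of $y_j$. The arrivals in $W_j$ sum to $z_{j+1}-z_j+\dv y_j$, which is at most $2b+mb$ in each coordinate. Hence
\begin{equation}\label{eq:delta}
\|u_j\|\le\Delta,\qquad \tau\le\Delta,\qquad \|q(t)-w_j\|_\infty\le\Delta\quad(t\in W_j).
\end{equation}

For $p\in\RR^N$ define
\[
h_t(p)=\max\{\ip{y}{\partial p}: y\text{ feasible at }t\},\qquad
H_j(p)=\sum_{t\in W_j}h_t(p),\qquad Y_j(p)=\ip{y_j}{(\partial p)^+}.
\]
These quantities are nonnegative, and $h_t(p)\ge R_{\min}\partial_\ell p$ for every link $\ell$ available at time $t$. Let $\pi_e$ be the largest value of $(\partial_\ell p)^+$ over the links of $e$, or $0$ if there are none. Then $Y_j(p)\le\sum_e\pi_e\,y_j[e]$ and $h_t(p)\ge\sum_e\pi_e\,r_e(t)$. So (A2) gives, for each fixed $p$,
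\begin{equation}\label{eq:load}
\E_jY_j(p)\le(1-\ep)\,\E_jH_j(p).
\end{equation}
For a pathwise adversary this holds for all $p$ without the expectations. We also have
\begin{equation}\label{eq:split}
\ip{p}{u_j}\le Y_j(p)-\ip{x_j}{\partial p}.
\end{equation}

In the simplest case, $\om=1$ and $z_j=0$, taking $p=w_j$ gives
\[
\E_j\|w_{j+1}\|^2-\|w_j\|^2\le C-2\ep\,\E_jH_j(w_j)
\]
for a constant $C$. The stationary proof now uses that $\E_jH_j(w)$ is at least a constant times $\|w\|$. In our model $H_j(w)$ can vanish for arbitrarily large $w$, and the inequality yields only $\E\|w_j\|=O(\sqrt j)$. The induction of \cite{LJA} does not apply either. It tolerates finitely many exceptional injections, whereas a random input may violate the window constraint infinitely often.

Some further condition is in fact needed for a bound that is uniform in time. Take two queues and links $1\to0$ and $1\to2$ of rate one, so that queue $2$ is a dead end. In each slot, independently, one of three things happens. With probability $1/4$ a unit arrives at queue $1$ and no link is available. With probability $1/2$ only $1\to0$ is available, and with probability $1/4$ only $1\to2$ is. This is a stochastic $(1,\frac12,1)$-adversary.

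For each $n$, the pattern of $n+2$ arrivals followed by a slot with $1\to2$ occurs infinitely often. It adds a unit to $q_2$ whenever $q_2\le n$, and $q_2$ never decreases. Thus $q_2(t)\to\infty$ almost surely, although the input is i.i.d. The comparison of $\mathrm{Cut}$ with $\mathrm{Out}$ in Definition~\ref{def:reg} excludes this example.

\section{Main Results}

The proof of Theorem~\ref{thm:main} rests on two statements. Theorem~\ref{thm:key} says that \MW{}, which optimizes the weights $q$, also nearly optimizes the gradient of our potential at all nearby points. The error is \emph{relative}, so it vanishes when the relevant links are unavailable. Lemma~\ref{lem:smooth} turns this into a drift inequality whose second-order error is relative as well.

Define $\eta\in(0,\frac12)$ by $1-\ep=\alpha-2\eta$. For \MW{} this means $\eta=\ep/2$, so that $\Gamma=12m\sqrt N\kappa/\eta$. For $1\le k\le N$ put
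\[
g_k=\Gamma^{1-k},\qquad \lambda_k=(g_1^2+\dots+g_k^2)^{1/2},
\]
and let $\lambda_0=0$. Then $1=\lambda_1^2\le\lambda_k^2\le2$ and $1/\Lambda=g_N/(6\sqrt N)$.

\begin{definition}
A \emph{chain} $\cC$ of length $k\ge1$ is a sequence of sets $\emptyset\ne A_1\subsetneq\dots\subsetneq A_k\subseteq\{1,\dots,N\}$. Its cone is $\{\sum_ic_i\one_{A_i}:c_i\ge0\}$, and $\Pi_\cC$ is the Euclidean projection onto this cone. Put
\[
V_\cC(v)=\frac{\|\Pi_\cC v\|}{\lambda_k},\qquad V(v)=\max_\cC V_\cC(v).
\]
A point $v\in\RR^N$ is \emph{good} for $(\cC,w)$ if
\[
V(v)\ge\Lambda(\|v-w\|+\Delta)\quad\text{and}\quad V_\cC(v)\ge(1-\Lambda^{-2})V(v).
\]
\end{definition}

A chain is determined by the first set, if any, that contains each queue. So there are at most $(N+1)^N$ chains. We use three standard facts about the projection $\Pi$ onto a closed convex cone:
\begin{itemize}
\item $\|v\|^2=\|\Pi v\|^2+\|v-\Pi v\|^2$;
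\item $\|\Pi v\|$ is the maximum of $\ip pv$ over all $p$ in the cone with $\|p\|\le1$;
\item $\|\Pi v\|^2$ has gradient $2\Pi v$.
\end{itemize}
It follows that $V_\cC$ and $V$ are convex, positively homogeneous and $1$-Lipschitz. Where $V_\cC(v)>0$, we have $\nabla V_\cC(v)=\Pi_\cC v/(\lambda_k\|\Pi_\cC v\|)$. The chains consisting of one singleton give the first inequality in
\begin{equation}\label{eq:norm}
\max_iv_i\le V(v)\le\|v\|.
\end{equation}
By (\ref{eq:delta}), therefore, $\|q(t)\|_\infty\le V(w_j)+\Delta$ for $t\in W_j$.

\begin{theorem}\label{thm:key}
Let $v$ be good for $(\cC,w_j)$, and let $p=\nabla V_\cC(v)$. Then
\begin{equation}\label{eq:key}
\ip{x_j}{\partial p}\ge(\alpha-\eta)H_j(p).
\end{equation}
Moreover, $\partial_\ell p\ge1/\Lambda$ for every link $\ell$ that leaves a set of $\cC$.
\end{theorem}

We prove this in Section~\ref{s:key}. Next we describe the smoothing. Let $\mu=\eta/(4\Delta)$, and let $\varphi(\xi)$ be the probability density on $\RR^N$ proportional to $e^{-\mu\|\xi\|}$. A change of scale shows that
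\begin{equation}\label{eq:mgf}
\int e^{\mu\|\xi\|/2}\varphi(\xi)\,d\xi=2^N.
\end{equation}
Given a convex $1$-Lipschitz function $F$ and a number $0<\theta\le\mu/4$, define a measure and its total mass by
\[
\nu_w(dv)=e^{\theta F(v)}\varphi(v-w)\,dv,\qquad \Phi(w)=\nu_w(\RR^N).
\]
Finally, put
\[
\Psi_j(p)=\E_j\max\{e^{\eta/4}\ip{p}{u_j},\ e^{-\eta/4}\ip{p}{u_j}\}.
\]

\begin{lemma}\label{lem:smooth}
We have $e^{\theta F(w)}\le\Phi(w)\le2^Ne^{\theta F(w)}$ and
\begin{equation}\label{eq:drift}
\E_j\Phi(w_{j+1})-\Phi(w_j)\le\theta\int\Psi_j(\nabla F(v))\,\nu_{w_j}(dv).
\end{equation}
If (\ref{eq:key}) holds for a fixed $p$ on an event in $\cF_j$, then on that event
\begin{equation}\label{eq:neg}
\Psi_j(p)\le-\frac\eta4\,\E_jH_j(p).
\end{equation}
\end{lemma}

\begin{pf}
Write $\Phi(w)=\int e^{\theta F(w+\xi)}\varphi(\xi)\,d\xi$. The lower bound is Jensen's inequality. The upper bound follows from the Lipschitz property and (\ref{eq:mgf}).

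The function $F$ is differentiable almost everywhere, and (\ref{eq:mgf}) justifies differentiation under the integral. This gives $\nabla\Phi(w)=\theta\int\nabla F\,d\nu_w$. Integrating along the segment from $w_j$ to $w_{j+1}$, we get
\[
\Phi(w_{j+1})-\Phi(w_j)=\theta\int\ip{\nabla F(v)}{u_j}\,\chi(v)\,\nu_{w_j}(dv),
\qquad
\chi(v)=\int_0^1\frac{\varphi(v-w_j-\lambda u_j)}{\varphi(v-w_j)}\,d\lambda .
\]
Since $\mu\|u_j\|\le\eta/4$, we have $e^{-\eta/4}\le\chi\le e^{\eta/4}$. As $w_j$ is $\cF_j$-measurable, Fubini's theorem gives (\ref{eq:drift}).

For the last claim, (\ref{eq:split}) and (\ref{eq:key}) give $\ip p{u_j}\le Y_j(p)-(\alpha-\eta)H_j(p)$. This is a difference of two nonnegative terms, so by (\ref{eq:load}),
\[
\Psi_j(p)\le\left[e^{\eta/4}(\alpha-2\eta)-e^{-\eta/4}(\alpha-\eta)\right]\E_jH_j(p).
\]
The bracket is at most $-\eta/4$, because $e^{\eta/4}\le1+\eta/2$, $e^{-\eta/4}\ge1-\eta/4$ and $0<\alpha-2\eta<\alpha-\eta<1$.
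\end{pf}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:key}}\label{s:key}

We first show that a nearly maximizing chain divides the queues into groups that are narrow compared with the gaps between them.

\begin{lemma}\label{lem:gaps}
Suppose that $V(v)=1$, that $\cC$ has length $k$, and that $V_\cC(v)\ge1-\Lambda^{-2}$. Write $p=\Pi_\cC v=\sum_{i=1}^kc_i\one_{A_i}$.
\begin{itemize}
\item[(i)] $c_i\ge g_k/\sqrt{2N}$ for all $i$, and $c_i+c_{i'}\ge g_{k-1}/\sqrt N$ whenever $i\ne i'$.
\item[(ii)] If $k<N$, then $\|v^+-p\|_\infty\le\frac32g_{k+1}$. If $k=N$, then $p=v$.
\end{itemize}
\end{lemma}

\begin{pf}
Let $p'\ge0$ have at most $k'$ distinct positive values, where $0\le k'\le N$. Either $p'=0$, or $p'$ lies in the cone of the chain formed by its level sets. Since $V(v)=1$, in both cases
\begin{equation}\label{eq:levels}
\|v\|^2-\|v-p'\|^2\le\lambda_{k'}^2 .
\end{equation}
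On the other hand, $\|v\|^2-\|v-p\|^2=\|p\|^2\ge\lambda_k^2-4\Lambda^{-2}\ge\lambda_k^2-g_N^2/2$. Subtracting, we obtain
\begin{equation}\label{eq:compare}
\|v-p\|^2-\|v-p'\|^2\le\lambda_{k'}^2-\lambda_k^2+g_N^2/2 .
\end{equation}

If some $c_i$ were zero, we could take $p'=p$ and $k'=k-1$. That would give $0\le-g_k^2+g_N^2/2$, which is false. So all $c_i$ are positive, and hence $v-p$ is orthogonal to every $\one_{A_i}$. For $k=N$ these vectors span $\RR^N$, so $p=v$.

Now obtain $p'$ by deleting one or two terms from the sum that defines $p$. By orthogonality, the left side of (\ref{eq:compare}) equals $-\|p-p'\|^2$. Deleting one term gives $Nc_i^2\ge g_k^2/2$. Deleting two gives $N(c_i+c_{i'})^2\ge g_{k-1}^2$. This proves (i).

If $k<N$, obtain $p'$ by replacing one coordinate $p_i$ with $v_i^+$, and take $k'=k+1$. Since $p_i\ge0$,
\[
(v_i^+-p_i)^2\le(v_i-p_i)^2-(v_i-v_i^+)^2\le g_{k+1}^2+g_N^2/2\le\tfrac32g_{k+1}^2 .
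\]
This proves (ii).
\end{pf}

We turn to Theorem~\ref{thm:key}. Fix $t\in W_j$ and write $q=q(t)$. Divide $v$, $q$ and $\tau$ by $V(v)$, leaving flows and rates unchanged. This affects neither (M1)--(M3) nor the gradient. By (\ref{eq:delta}) and the definition of a good point, we now have
\[
V(v)=1,\qquad \|q-v\|_\infty\le1/\Lambda,\qquad 0<\tau\le1/\Lambda .
\]
Let $k$, $p$ and $c_i$ be as in Lemma~\ref{lem:gaps}. The gradient is the positive multiple $p/(\lambda_k\|p\|)$ of $p$, and $\lambda_k\|p\|\le\lambda_k^2\le2$.

The sets $A_i$ are nested. Hence $\partial_\ell p$ is either the sum of $c_i$ over the sets that $\ell$ leaves, or minus the sum over the sets that it enters. The second claim of the theorem follows, since $c_i/2\ge g_N/(2\sqrt{2N})\ge1/\Lambda$. By homogeneity and summation over $t$, it remains to prove
\begin{equation}\label{eq:slot}
\ip{x}{\partial p}\ge(\alpha-\eta)h_t(p).
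\end{equation}

Let $\rho=\|q-p\|_\infty$, so that $|\partial_\ell q-\partial_\ell p|\le2\rho$. Since $q\ge0$, we have $\|q-v^+\|_\infty\le1/\Lambda$. Lemma~\ref{lem:gaps}(ii) then gives $\rho\le2g_{k+1}$ if $k<N$, and $\rho\le1/\Lambda$ if $k=N$. Accordingly, $2\rho+\tau$ is at most $5g_{k+1}$ or $3/\Lambda$. In both cases it is at most $g_k/\sqrt{2N}$, and so Lemma~\ref{lem:gaps}(i) yields
\begin{equation}\label{eq:signs}
\partial_\ell p>0\ \Rightarrow\ \partial_\ell q\ge\tau,\qquad
\partial_\ell p<0\ \Rightarrow\ \partial_\ell q<0 .
\end{equation}
By (M1) and (M2), it follows that $\ip x{\partial p}=\ip{\bar x}{\partial p}\ge0$. We may therefore assume that $h_t(p)>0$.

Let $y$ attain $h_t(p)$ and be supported on links with $\partial_\ell p>0$. By (\ref{eq:signs}), property (M3) applies to $y$. Thus
\[
\ip{\bar x}{\partial p}\ge\ip{\bar x}{\partial q}-2\rho mR_{\max}
\ge\alpha\ip y{\partial q}-2\rho mR_{\max}
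\ge\alpha h_t(p)-4\rho mR_{\max}.
\]
So (\ref{eq:slot}) holds whenever $4\rho mR_{\max}\le\eta h_t(p)$. There are three cases.

\smallskip
\noindent\textbf{Case I:} $k<N$. Some available link leaves a set of $\cC$, so $h_t(p)\ge R_{\min}g_k/\sqrt{2N}$. Hence
\[
4\rho mR_{\max}\le\frac{8g_kmR_{\max}}{\Gamma}=\frac{2\eta R_{\min}g_k}{3\sqrt N}\le\eta h_t(p).
\]

\noindent\textbf{Case II:} $k=N$, and at least two sets of $\cC$ each have an available link leaving them. By Lemma~\ref{lem:gaps}(i), one of these sets has $c_i\ge g_{N-1}/(2\sqrt N)$. So $h_t(p)\ge R_{\min}g_{N-1}/(2\sqrt N)$, and
\[
4\rho mR_{\max}\le g_NmR_{\max}=\frac{\eta R_{\min}g_{N-1}}{12\sqrt N}\le\eta h_t(p).
\]

\noindent\textbf{Case III:} $k=N$, and only one set $A_i$ has an available link leaving it. Every such link starts at the unique queue in $A_i\setminus A_{i-1}$, where $A_0=\emptyset$. It ends at the unique queue in $A_{i+1}\setminus A_i$, or at the sink if $i=N$. The values $p_0,\dots,p_N$ are distinct, so no link has $\partial_\ell p=0$. By (\ref{eq:signs}) and (M1), both $\bar x$ and $y$ are supported on these parallel links. On them $\partial p$ is a fixed positive multiple of $\partial q$. Therefore (M3) gives $\ip{\bar x}{\partial p}\ge\alpha h_t(p)$ directly.

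\smallskip
This proves (\ref{eq:slot}) and Theorem~\ref{thm:key}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Suppose that $V(w_{j+1})\ge2\Lambda\Delta$, and let $\cC$ attain $V(w_{j+1})$. Since $\|u_j\|\le\Delta$, the point $w_{j+1}$ is good for $(\cC,w_j)$. Put $p=\nabla V_\cC(w_{j+1})$. Convexity, (\ref{eq:split}), the pathwise form of (\ref{eq:load}) and Theorem~\ref{thm:key} give
\[
V(w_{j+1})-V(w_j)\le V_\cC(w_{j+1})-V_\cC(w_j)\le\ip p{u_j}\le-\eta H_j(p)\le0 .
\]
By induction, $V(w_j)\le\max\{\|q(0)\|,2\Lambda\Delta\}$ for all $j$. Hence $\|q(t)\|_\infty\le\|q(0)\|+3\Lambda\Delta$ for all $t$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Apply Lemma~\ref{lem:smooth} with $F=V$ and $\theta=\mu/(2\Lambda)$, so that $1/\theta=40m\Lambda b/\eta$. Let $v$ be a point at which $V$ is differentiable.

If $V(v)\ge\Lambda(\|v-w_j\|+\Delta)$, then $v$ is good for $(\cC,w_j)$, where $\cC$ is a chain attaining $V(v)$. We also have $\nabla V(v)=\nabla V_\cC(v)$. The condition on $v$ is $\cF_j$-measurable, so (\ref{eq:neg}) gives $\Psi_j(\nabla V(v))\le0$.

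At the remaining points, $\theta V(v)\le\mu(\|v-w_j\|+\Delta)/2$. By (\ref{eq:mgf}), their total $\nu_{w_j}$-mass is at most $2^Ne^{\eta/8}$, whatever the value of $w_j$. At these points we use the trivial bound $\Psi_j\le2\Delta$. Since $\theta\Delta\le1/96$, inequality (\ref{eq:drift}) gives
\[
\E_j\Phi(w_{j+1})-\Phi(w_j)\le2\theta\Delta\,2^Ne^{\eta/8}\le2^N .
\]

Thus $\Phi(w_j)+2^N(T-1-j)$ is a nonnegative supermartingale for $0\le j<T$. Its initial value is at most $2^NTe^{\theta\|q(0)\|}$. By the maximal inequality, with probability at least $1-e^{-\sigma}$,
\[
\max_{j<T}V(w_j)\le\|q(0)\|+\theta^{-1}(N\ln2+\ln T+\sigma).
\]
Adding $\Delta\le(1-\ln2)/\theta$ gives the claim. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}(c)}

The preceding proof loses a constant in every window. We now follow each chain separately. The loss for a chain will be proportional to the probability that an available link crosses one of its sets. By regularity, its negative drift is proportional to the same probability.

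Let $\theta=\mu/4$, so that $1/\theta=80mb/\eta$. Let $\Phi_\cC$ be the function of Lemma~\ref{lem:smooth} for $F=V_\cC$. Put
\[
c_*=\frac{\eta R_{\min}}{4\Lambda},\qquad G=\frac{4mbNK}{c_*},\qquad
J=2G(2N+2)^N,\qquad M=\frac{\Lambda^2\ln J}{\theta}.
\]
This $J$ is the constant in the theorem. Note that $c_*\le mb$ and $M/\Lambda^2\ge1/\theta\ge\Delta$. Define
\[
U_j=\max_\cC\ \E\,\Phi_\cC(w_j),
\]
which is finite by (\ref{eq:delta}). Since $e^{\theta V}\le\sum_\cC\Phi_\cC$, we have
\begin{equation}\label{eq:sum}
\E\,e^{\theta V(w_j)}\le(N+1)^NU_j .
\end{equation}

Fix $j$ and $\cC$, and let $\gamma=\max_{A\in\cC}\gamma_j(A)$. This is a non-random number in $[0,1]$. Let $\nu$ be the measure $\nu_{w_j}$ for $F=V_\cC$, and let $B$ be the set of points that are not good for $(\cC,w_j)$.

\smallskip
\noindent\textbf{Step 1: the drift of one chain.} Let $v$ be a point of differentiability and put $p=\nabla V_\cC(v)$. If $V_\cC(v)=0$, then $p=0$. So in all cases $p$ lies in the cone of $\cC$ and $\|p\|\le1$, which implies $|\partial_\ell p|\le1$.

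Suppose that $v\notin B$. By Theorem~\ref{thm:key}, $H_j(p)\ge R_{\min}/\Lambda$ on each of the events $\mathrm{Out}_j(A)$ with $A\in\cC$. Hence (\ref{eq:neg}) gives $\Psi_j(p)\le-c_*\gamma$.

For an arbitrary $v$, (\ref{eq:split}) and (\ref{eq:load}) give
\[
\Psi_j(p)\le e^{\eta/4}\,\E_j\big[H_j(p)+\ip{x_j}{(\partial p)^-}\big].
\]
Each term in the bracket is at most $mb$. Both vanish unless $\mathrm{Cut}_j(A)$ occurs for some $A\in\cC$, and that event has conditional probability at most $NK\gamma$. So $\Psi_j(p)\le3mbNK\gamma$.

Put $\zeta=\theta c_*\gamma\in[0,1]$. Inserting the two estimates in (\ref{eq:drift}), and using $\nu(\RR^N\setminus B)=\Phi_\cC(w_j)-\nu(B)$, we obtain
\begin{equation}\label{eq:clock}
\E_j\Phi_\cC(w_{j+1})\le(1-\zeta)\,\Phi_\cC(w_j)+\zeta G\,\nu(B).
\end{equation}

\noindent\textbf{Step 2: the mass of $B$.} The points with $V(v)\le M$ have total mass at most $e^{\theta M}$. Let $v\in B$ have $V(v)>M$, and put $\xi=v-w_j$. We claim that
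\begin{equation}\label{eq:bad}
V_\cC(v)\le V(w_j)+2\|\xi\|-M/\Lambda^2 .
\end{equation}
We always have $V_\cC(v)\le V(v)\le V(w_j)+\|\xi\|$. If the first condition for a good point fails, then $\|\xi\|>M/\Lambda-\Delta\ge M/\Lambda^2$. If the second fails, then $V_\cC(v)\le V(v)-M/\Lambda^2$. Either way (\ref{eq:bad}) follows. Since $2\theta=\mu/2$, (\ref{eq:mgf}) now gives
\begin{equation}\label{eq:mass}
\nu(B)\le e^{\theta M}+\frac{2^N}{J}\,e^{\theta V(w_j)} .
\end{equation}

\noindent\textbf{Step 3: induction on $j$.} Take expectations in (\ref{eq:clock}), recalling that $\zeta$ is non-random. By (\ref{eq:mass}), (\ref{eq:sum}) and the choice of $J$,
\[
\E\,\Phi_\cC(w_{j+1})\le(1-\zeta)U_j+\zeta\Big(Ge^{\theta M}+\frac{U_j}{2}\Big)\le\max\{U_j,\,2Ge^{\theta M}\}.
\]
The last expression involves neither $\zeta$ nor $\cC$. Hence $U_j\le\max\{U_0,2Ge^{\theta M}\}$ for all $j$, and $U_0\le2^Ne^{\theta\|q(0)\|}$. Using (\ref{eq:sum}) once more, we get for every $t$
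\[
\E\,e^{\theta\|q(t)\|_\infty}\le J\,e^{\theta(\|q(0)\|+M+\Delta)}\le e^{\theta(\|q(0)\|+2M)} .
\]
Markov's inequality gives the tail bound. Jensen's inequality gives $\E\|q(t)\|_\infty\le\|q(0)\|+2M$. \hfill$\Box$

\section{Characterization of the queue sizes}\label{s:size}

We now ask which feature of the rate sets makes the queues exponentially large. Consider the directed graph on the queues and the sink whose arcs are the links available in $W_j$. An \emph{island} of $W_j$ is a strongly connected component from which the sink cannot be reached.

In a single-hop system, the islands are the users that are in outage for the whole window. With bidirectional links and one destination, they are the connected components that contain no node of the destination, however large these components are.

\begin{theorem}\label{thm:islands}
Let $0\le s\le N-2$, and suppose that every window has at most $s$ islands. Then parts (a) and (b) of Theorem~\ref{thm:main} hold with $\Lambda$ replaced by
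\[
\Lambda_s=\om N\,\Gamma^{s+1}.
\]
In particular, for fixed $s$ these bounds are polynomial in $N$, $m$, $\om$, $\kappa$, $1/\ep$ and $b$, under arbitrary interference.
\end{theorem}

\begin{pf}
Let $\widetilde V(v)$ be the maximum of $\|v^+\|/\lambda_{s+1}$ and of $V_\cC(v)$ over all chains of length at most $s$. Each of these pieces is convex, $1$-Lipschitz and differentiable where it is positive. The function $\widetilde V$ satisfies (\ref{eq:norm}), and $\Lambda_s\ge6$. The proofs of (a) and (b) therefore apply to $\widetilde V$ and $\Lambda_s$ once we show the following: if $\widetilde V(v)\ge\Lambda_s(\|v-w_j\|+\Delta)$, then the gradient of a piece attaining $\widetilde V(v)$ satisfies (\ref{eq:key}).

Normalize as in Section~\ref{s:key}, and put $\delta=1/\Lambda_s\le g_{s+1}/6$. Then $\widetilde V(v)=1$, $\tau\le\delta$, and $\|q(t)-v^+\|_\infty\le\delta$ for $t\in W_j$. Inequality (\ref{eq:levels}) still holds for $k'\le s$. It also holds for $k'=s+1$, because its left side is at most $\|v^+\|^2$.

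Suppose first that the piece comes from a chain of length $k\le s$. Then (\ref{eq:compare}) holds for all $k'\le k+1$, and these are the only values used in Lemma~\ref{lem:gaps}. Since $\delta\le g_{k+1}/6$, we again have $\rho\le2g_{k+1}$ and $2\rho+\tau\le5g_{k+1}$. The argument of Section~\ref{s:key}, ending with Case I, gives (\ref{eq:key}).

Otherwise the gradient is a positive multiple of $p=v^+$, and $\|p\|=\lambda_{s+1}$. We claim that
\begin{equation}\label{eq:far}
\|p-p'\|\ge g_{s+1}\quad\text{for every $p'\ge0$ with at most $s$ distinct positive values.}
\end{equation}
We may assume that $p'$ vanishes where $v$ is negative. Indeed, setting these coordinates to zero increases neither the distance nor the number of values. Then (\ref{eq:levels}) reads $\|p\|^2-\|p-p'\|^2\le\lambda_s^2$, which is (\ref{eq:far}).

Let $\pi$ be the largest value of $(\partial_\ell p)^+$ over the links available in $W_j$. If $i'$ can be reached from $i$, then $p_i-p_{i'}\le N\pi$. Define $p'$ to be zero on the queues that can reach the sink. On each island, let $p'$ equal the value of $p$ at one chosen member. Then $\|p-p'\|\le N^{3/2}\pi$, and (\ref{eq:far}) gives
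\begin{equation}\label{eq:H}
H_j(p)\ge R_{\min}\pi\ge R_{\min}\,g_{s+1}N^{-3/2}.
\end{equation}

Fix $t\in W_j$. Let $y$ attain $h_t(p)$, and let $y'$ be its restriction to the links with $\partial_\ell q\ge\tau$. Put $\delta'=\delta mR_{\max}$. By (M1)--(M3),
\begin{align*}
\ip x{\partial p}&\ge\ip x{\partial q}-2\delta'
\ge\ip{\bar x}{\partial q}-3\delta'
\ge\alpha\ip{y'}{\partial q}-3\delta'\\
&\ge\alpha\ip y{\partial q}-4\delta'
\ge\alpha h_t(p)-6\delta' .
\end{align*}
The total error over the window is $6\om\delta'=\frac12\eta R_{\min}g_{s+1}N^{-3/2}$. By (\ref{eq:H}) this is at most $\eta H_j(p)$, which proves (\ref{eq:key}).
\end{pf}

The next theorem gives lower bounds. As in the examples of \cite{AZ2,LJA}, each queue is used to draw service away from the next one. Here the protocol is offered two almost equal rates for the next queue, which raises the gain per level from $2$ to order $\kappa/\ep$.

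\begin{theorem}\label{thm:lower}
Let $N\ge2$, $\kappa\ge2$, $\ep\le1/12$, $b=\om R_{\max}$ and $\Gamma_0=\kappa/(24\ep)$. Consider $N$ nodes, each with one edge to a common destination node, and run \MW{} from empty queues.
\begin{itemize}
\item[(i)] For each $0\le s\le N-2$ there is a pathwise $(\om,\ep,b)$-adversary, with at most $s$ islands in every window, under which some queue reaches $(1-\ep)\,b\,\Gamma_0^{s+1}$.
\item[(ii)] There is a stochastic $(\om,\ep,b)$-adversary under which $q_N$ is nondecreasing and
\[
\Prob\left(q_N(T\om)\ge\Gamma_0^{N-1}\,b\left\lfloor\frac{\ln T}{4\ep}\right\rfloor\right)\to1\qquad(T\to\infty).
\]
\end{itemize}
\end{theorem}

\begin{pf}
In every window, the reference flow sends the arrivals straight to the sink. Thus $z_j=0$. Let $r_0=2R_{\min}\le R_{\max}$. Given $L_1\ge R_{\max}/2$, put $L_i=\Gamma_0^{i-1}L_1$. Since $\Gamma_0\ge1$, all $L_i$ are at least $R_{\max}/2$.

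A \emph{pump} of queue $i\ge2$ takes one window. In its first slot the adversary injects $(1-\ep)r_0$ into queue $i$ and offers the two rate vectors
\[
r_0\one_{\{i\}}\qquad\text{and}\qquad(1-3\ep)r_0\one_{\{i\}}+R_{\max}\one_{\{i-1\}} .
\]
In the other slots all rates and arrivals are zero. The first vector shows that (A2) holds pathwise.

Suppose that $q_{i-1}\ge L_{i-1}$ and $q_i<L_i$. Compared with the first vector, the second gains weight at least $R_{\max}L_{i-1}/4$ on edge $i-1$. On edge $i$ it loses at most $3\ep r_0q_i<R_{\max}L_{i-1}/4$. So \MW{} takes the second vector, and $q_i$ increases by at least $2\ep r_0$.

Assume that we have a procedure $\mathrm{Raise}(1)$ that ends with $q_1\ge L_1$, lowers $q_2$ by at most $\ep r_0$, and changes no other queue. For $i\ge2$, the procedure $\mathrm{Raise}(i)$ repeats the following round as long as $q_i<L_i$: run $\mathrm{Raise}(i-1)$, and then pump queue $i$ if it is still below $L_i$. Every round except possibly the last increases $q_i$ by at least $\ep r_0$. Hence $\mathrm{Raise}(i)$ ends with $q_i\ge L_i$ after at most $1+L_i/(\ep r_0)$ rounds.

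(i) Let $L_1=(1-\ep)b$. The procedure $\mathrm{Raise}(1)$ takes one window. Edge $1$ has rate $R_{\max}$ throughout, and queue $1$ receives $L_1$ in the last slot. In the first slot, edge $2$ simultaneously has rate $r_0$ and queue $2$ receives $(1-\ep)r_0$.

Run $\mathrm{Raise}(s+2)$. The queues $s+3,\dots,N$ stay empty, and we give their edges rate $R_{\max}$ in every rate vector. In each window two of the first $s+2$ edges are available, so there are at most $s$ islands. At the end, $q_{s+2}\ge L_{s+2}$. From then on the adversary keeps all edges available and injects nothing.

(ii) The adversary works in stages $n=1,2,\dots$. In stage $n$ it runs $\mathrm{Raise}(N)$ with $L_1=nb$. Now $\mathrm{Raise}(1)$ repeats the following random window until $q_1\ge L_1$. With probability $\psi=(1-\ep)/(2-\ep)$, all rates are zero and queue $1$ receives $b$. Otherwise nothing arrives and edge $1$ has rate $R_{\max}$ throughout. Condition (A2) holds because $\psi=(1-\ep)(1-\psi)$. Queue $N$ changes only when it is pumped, so it never decreases.

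During $\mathrm{Raise}(1)$, the process $q_1/b$ dominates a random walk on the nonnegative integers started at $0$. The walk steps up with probability $\psi$, and otherwise steps down or stays at $0$. Its mean passage times $t_i$ from $i$ to $i+1$ satisfy
\[
t_0=1/\psi\le3,\qquad t_i=1/\psi+t_{i-1}/(1-\ep).
\]
So in stage $n$ a call to $\mathrm{Raise}(1)$ lasts at most $3n^2(1-\ep)^{-n}\le3n^2e^{2\ep n}$ windows in conditional expectation.

With the other parameters fixed, the number of calls and pumps in the first $n$ stages is bounded by a polynomial in $n$. For $n=\lfloor\ln T/(4\ep)\rfloor$, the expected duration of these stages is therefore $\sqrt T\,(\ln T)^{O(1)}=o(T)$ windows. Markov's inequality completes the proof.
\end{pf}

Take $s=N-2$ in (i). Then, in the parameter range of Theorem~\ref{thm:lower}, parts (a) and (b) of Theorem~\ref{thm:main} are optimal up to factors that depend only on the network size, with (b) understood as $T\to\infty$. For pathwise adversaries, the exponent $s+1$ in Theorem~\ref{thm:islands} is optimal too.

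In (ii) every link leads to the sink, so $\mathrm{Cut}_j(A)=\mathrm{Out}_j(A)$, and yet $q_N(t)\to\infty$. Hence Theorem~\ref{thm:main}(c) would be false if the numbers $\gamma_j(A)$ could depend on the history. Together with the example of Section~\ref{s:stoch}, this shows that neither requirement in Definition~\ref{def:reg} can be omitted.

\section{Stability of Approximate Max-Weight}\label{s:approx}

The maximization in step 1 is often computationally hard. Following \cite{LJA}, call a protocol \emph{$\hat\ep$-approximate} if its choice in step 1 always has at least $1-\hat\ep$ times the maximum weight.

\begin{theorem}
Let $0\le\hat\ep<\ep$, where $\ep$ is the slack in Definition~\ref{def:adv}. Theorems~\ref{thm:main} and~\ref{thm:islands} hold for every $\hat\ep$-approximate \MW{} protocol, with $\ep$ replaced by $\ep-\hat\ep$ in all bounds and constants.
\end{theorem}

\begin{pf}
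Such a protocol satisfies (M1)--(M3) with $\alpha=1-\hat\ep$. The relation $1-\ep=\alpha-2\eta$ then gives $2\eta=\ep-\hat\ep$. The proofs above were written in terms of $\alpha$ and $\eta$, so they apply unchanged.
\end{pf}

\section{Conclusion}

With bounded bursts and nonzero rates in a fixed interval, a slack in conditional expectation is enough to keep the queues of \MW{} logarithmic in time. If link availability is regular, it is enough for exponential tails that are uniform in time. In the pathwise and logarithmic bounds, the exponent is controlled by the number of islands that the adversary can create in one window.

Several questions remain. We have not shown that the threshold in Theorem~\ref{thm:main}(c) is optimal, and it would be interesting to know whether $\Lambda^2$ can be replaced by $\Lambda$. The bases $\Gamma$ and $\Gamma_0$ of our upper and lower bounds differ by a factor of order $m\sqrt N$. We have also not treated unbounded arrivals or the weights $q^\beta$ with $\beta\ne1$.

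\appendix[The two earlier models]

\noindent\textbf{The adversary of \cite{LJA}.} An adversary $A(\om,\ep)$, with $0<\ep<1$, comes with a fractional schedule. This schedule delivers a $1-\ep/2$ fraction of each packet within $\om$ slots of its injection. In each window, its load on an edge $e$ is at most $(1-\ep)\sum_{t\in W_j}r_e(t)$.

Fix a run, so that nothing is random. For each packet, keep only the movements of a delivered fraction of exactly $1-\ep/2$, and multiply them by $1/(1-\ep/2)$. Let $y_j$ be the sum of these movements in $W_j$. Since $(1-\ep)/(1-\ep/2)\le1-\ep/2$, condition (A2) holds pathwise with slack $\ep/2$. In particular, $y_j[e]\le\om R_{\max}$.

Packets injected before $W_{j-1}$ contribute nothing to $z_j$. A packet injected during $W_{j-1}$ contributes the divergence of its remaining movements, and these form part of $y_j$. Hence $\|z_j\|_\infty\le m\om R_{\max}$, and (A1) holds with $b=m\om R_{\max}$.

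\medskip
\noindent\textbf{The stationary model.} Let $(a(t),R(t))$ be a function of a finite irreducible Markov chain, with mean arrival vector $\bar a$. Assume that the load is inside the capacity region in the following sense. There are a flow $f$ with $\dv f=\bar a$ and a stationary randomized choice $r(t)\in R(t)$, with mean $\bar r$, such that $f[e]\le(1-\ep)\bar r_e$ for all $e$.

After removing cycles, write $f=\sum_i\bar a_if^i$. The sum is over the queues with $\bar a_i>0$, and $f^i$ is a unit flow from queue $i$ to the sink along simple paths. Put
\[
y_j=\sum_{t\in W_j}\sum_ia_i(t)f^i .
\]
Then $z_j=0$, and (A1) holds with $b=\om\max\{R_{\max},\max\|a(t)\|_1\}$, where the inner maximum is over the states of the chain. As $\om\to\infty$, expected window averages converge to stationary means, uniformly in the initial state. So (A2) holds with slack $\ep/2$ when $\om$ is large.

Suppose in addition that every queue has a path to the sink, each of whose links is available in some state of the chain. Then every nonempty set $A$ of queues is left by such a link. For large $\om$ this gives $\Prob_j(\mathrm{Out}_j(A))\ge1/2$. The input is therefore $2$-regular with $\gamma_j(A)=1/2$, and Theorem~\ref{thm:main}(c) applies.

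\end{document}
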